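# The Price of a Second Peak: Minimax Ordering of Records by Density in Well-Conditioned Log-Concave Mixtures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A peculiarity factor is meant to order the records of a dataset by their probability density without estimating that density. We determine, up to constant factors, how well any method can do this for a nonparametric class with many attributes. The density is a mixture of at most $M$ unknown log-concave peaks on $\mathbb R^m$. The Hessian of the negative logarithm of each peak has eigenvalues in $[1,\kappa]$, with $M$ and $\kappa>1$ fixed. For large $m$ and $n=m^K$ records, $1\le K\le\sqrt m$, the minimax fraction of wrongly ordered pairs is of order $1/K$ if $M=1$, and of order $\min\{1,\sqrt m/K^2\}$ if $M\ge2$. A small fixed error therefore takes polynomially many records for one peak and $m^{\Theta(m^{1/4})}$ records for two. When $K=o(m^{1/4})$, no method can guarantee an expected Kendall's tau above $1/M+o(1)$. For one peak, and for well separated peaks, a locally weighted peculiarity factor attains the optimal rate in time polynomial in $n$.

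**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data mining; G.3 [Probability and Statistics]: Nonparametric statistics

**General Terms:** Algorithms, Theory

**Keywords:** peculiarity factor, outlier detection, Kendall's tau, minimax rate, log-concave mixture

## 1. INTRODUCTION

Many data mining tasks begin by listing the records of a dataset from the most unusual to the most ordinary. Peculiarity oriented mining builds this list from the peculiarity factor (PF), a sum of distances from one record to the others [23]. The ideal list follows the probability density function (PDF) that generated the data. Since a PDF with many attributes is very hard to estimate, one hopes that its order alone is easier to obtain.

Yang, Zhong, Yao and Wang [22] examined this hope for a single attribute. They proved that the PF orders a normal distribution exactly, observed that it fails for a mixture of two normal distributions, and introduced the local peculiarity factor (LPF) as a remedy. They measured success by Kendall's tau between the score and the PDF, and advised choosing the neighborhood size from the number of peaks. Their theory does not cover whole records. It also leaves open whether a second peak is an obstacle for the PF only or for every method.

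Later studies have clarified related questions. Gu et al. [12] gave finite-sample guarantees for nearest neighbor scores. Clémençon and Thomas [10] and Goix et al. [11] studied the learning of the density order through mass-volume and excess-mass curves. Steinbuss and Böhm [19] compared detectors with the density by Kendall's tau. Score matching [14] has been analyzed for parametric families and for classes of bounded complexity [15, 17]. Closest to our work, Bizeul and Klartag [6, 7] obtained rates governed by $\log m/\log n$ for supervised regression under strongly log-concave distributions. We know of no earlier minimax rate for the unsupervised ordering problem in this regime.

In this paper we find that rate for mixtures of a fixed number of well-conditioned log-concave peaks. The main result is that a second peak is an obstacle for every method: it raises the required number of records from $m^{O(1)}$ to $m^{\Theta(m^{1/4})}$. The lower bound holds even when the peaks are far apart, and the upper bound holds however they overlap. Ordering nevertheless remains easier than estimating the PDF, which takes $m^{\Omega(\sqrt m)}$ records. We also give a polynomial-time algorithm that is rate-optimal for one peak and for separated peaks.

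Section 2 states the model, the theorems and the algorithm, and Section 3 concludes. All proofs are in the Appendix, where the borrowed techniques are identified.

## 2. ORDERING RECORDS BY DENSITY

Throughout, $Z_1,\dots,Z_n$ are independent records with a PDF $p$ on $\mathbb R^m$, and
$$n=m^K,\qquad 1\le K\le\sqrt m .$$
The numbers $\kappa>1$ and $M\ge1$ are fixed. Positive constants $c,C$ depend only on them, and $m$ exceeds a threshold that depends only on them.

### 2.1 Peaks and Kendall's Tau

**Definition 1.** *A* peak *is a PDF $e^{-V}$ with $V$ smooth and $\mathrm{Id}\preceq\nabla^2V\preceq\kappa\,\mathrm{Id}$. The class $\mathcal M_M$ consists of all mixtures of at most $M$ peaks, with arbitrary weights and locations. A mixture is* separated *if the modes of its peaks are at least $20\sqrt m$ apart.*

A peak need not be symmetric, and its attributes may be dependent. The two-peak example of [22], completed by independent standard normal attributes, belongs to $\mathcal M_2$.

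**Definition 2.** *An* ordering rule *is any procedure, possibly randomized, that lists the $n$ records from most to least peculiar. Its loss $L$ is the fraction of the $\binom n2$ pairs in which the record listed first has strictly larger PDF value. The minimax loss is*
$$R_M=\inf_{\text{rules}}\ \sup_{p\in\mathcal M_M}\mathbb E L .$$

Kendall's tau between the list and the PDF satisfies $\tau\le1-2L$, with equality when the PDF values have no ties.

### 2.2 One Peak and Several Peaks

**Theorem 1.** *For one peak,*
$$\frac cK\le R_1\le\frac CK .$$

Thus a small fixed loss $\epsilon$ takes $m^{\Theta(1/\epsilon)}$ records. Our main theorem shows how a second peak changes this.

**Theorem 2.** *For $M\ge2$,*
$$c\min\Big\{1,\frac{\sqrt m}{K^2}\Big\}\le R_M\le C\min\Big\{1,\frac{\sqrt m}{K^2}\Big\}.$$
*If $m\to\infty$ and $K=o(m^{1/4})$, then for every rule some $p\in\mathcal M_M$ gives $\mathbb E\tau\le1/M+o(1)$. Both impossibility statements hold already for separated mixtures with equal weights.*

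A small fixed loss $\epsilon$ now takes $m^{\Theta(m^{1/4}/\sqrt\epsilon)}$ records. The value $1/M$ is what one obtains by ordering each of $M$ equal peaks perfectly and guessing between peaks. The two rates meet at $K=\sqrt m$, the end of our range.

The reason for the difference can be described informally. Within a peak, $\log p$ has a spread of order $\sqrt m$. A peak can carry ripples of variance $v\approx m/K^2$ in $\log p$ that $m^K$ records cannot detect. They disturb comparisons inside the peak by $\sqrt v$. But records gather on the crests of the ripples, which raises the typical value of $\log p$ by $v/2$. This shift cancels inside a peak and does not cancel between peaks. The two rates are $\sqrt v/\sqrt m$ and $v/\sqrt m$.

For comparison, estimating the PDF is harder than either ordering problem.

**Proposition 1.** *If $m\to\infty$ and $K=o(\sqrt m)$, every estimator of $p$ has worst-case expected total variation error at least $1/2-o(1)$ on $\mathcal M_1$.*

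### 2.3 A Weighted PF Based Outlier Detection Algorithm

We modify the PF by using Euclidean distances between whole records and giving each record a real weight.

**Definition 3.** *A* weighted peculiarity factor *(WPF) with exponent $\alpha$ on the points $x_1,\dots,x_N$ is a function $x\mapsto\sum_l\beta_l|x-x_l|^\alpha$ with $\beta_l\in\mathbb R$.*

Let $\mathcal P_k$ denote the polynomials of degree at most $k$.

**Proposition 2.** *If $N\ge(m+1)^{2k}$ points are drawn independently from a PDF, then almost surely every member of $\mathcal P_k$ is a WPF on them with exponent $2k$.*

It is therefore enough to choose a polynomial, and we use Hyvärinen's criterion [14]. The *fit* to $x_1,\dots,x_N$ is the pair
$$\hat P=\mathop{\rm argmin}_{P\in\mathcal P_k,\ P(0)=0}\ \sum_{l}\Big(\tfrac12|\nabla P(x_l)|^2-\Delta P(x_l)\Big),\qquad \hat I=\frac1N\sum_l\Delta\hat P(x_l). \tag{1}$$
It is found by solving a linear system. We put $\hat P=0$ if there is no unique minimizer.

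For $K<30$, any order satisfies our upper bounds. For $K\ge30$, set
$$k=\lfloor K/10\rfloor,\qquad N=m^{4k+12},\qquad t_j=j/m,$$
and call the first $\lfloor n/m\rfloor$ records *training records*. Note that $n\ge m^3N$.

**Algorithm 1** (WPF-Outlier).

1. Link records at distance at most $10\sqrt m$. Call the connected components *groups*.
2. For each group with at least $2N$ training records, let $X_1,\dots,X_{2N}$ be the first of them, and do the following.
   - Fit $\hat P$ to $X_1,\dots,X_N$. Let $\bar P$ be its average over $X_{N+1},\dots,X_{2N}$.
   - For $j=1,\dots,m^3$, obtain $\hat I_j$ from the fit to $(X_l+\sqrt{t_j}\,g_l)/\sqrt{1+t_j}$, $l\le N$, where the $g_l$ are independent standard normal vectors.
   - Give each record $x$ of the group the score $\hat P(x)-\bar P+\hat h$, where
$$\hat h=\frac m2\log(2\pi e\,m^2)-\frac1{2m}\sum_{j=1}^{m^3}\frac{\hat I_j}{1+t_j}.$$
3. Give all other records the score $+\infty$. List the records by decreasing score, and report the desired number of leading records as outliers.

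**Theorem 3.** *Algorithm 1 uses a number of arithmetic operations polynomial in $n$. Its expected loss is at most $C/K$ on $\mathcal M_1$, and at most $C\min\{1,\sqrt m/K^2\}$ on the separated mixtures in $\mathcal M_M$.*

By Theorems 1 and 2, both bounds are optimal up to constants. Like the LPF, the algorithm scores a record using only records near it. The added term $\hat h$ estimates the entropy of the peak and makes scores from different peaks comparable.

## 3. CONCLUSIONS

For mixtures of a fixed number of well-conditioned log-concave peaks, and for $m\le n\le m^{\sqrt m}$, we have determined the minimax loss of ordering records by density. A small fixed loss takes polynomially many records for one peak and $m^{\Theta(m^{1/4})}$ records for several. The extra cost lies in comparing the heights of different peaks.

These results are theoretical. The constants are large, and we make no claim about practical performance. Our optimal rule for overlapping peaks uses exhaustive search, and whether polynomial time suffices there remains open.

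## 4. REFERENCES

[1] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.

[2] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[3] K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.

[4] Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207, 2017.

[5] J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly d-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.

[6] P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

[7] P. Bizeul and B. Klartag. Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.

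[8] A. Bovier, I. Kurkova, and M. Löwe. Fluctuations of the free energy in the REM and the p-spin SK models. *Annals of Probability*, 30, 2002.

[9] S. Chewi, A. Kalavasis, A. Mehrotra, and O. Montasser. DDPM score matching and distribution learning. arXiv:2504.05161.

[10] S. Clémençon and A. Thomas. Mass volume curves and anomaly ranking. arXiv:1705.01305.

[11] N. Goix, A. Sabourin, and S. Clémençon. On anomaly ranking and excess-mass curves. arXiv:1502.01684.

[12] X. Gu, L. Akoglu, and A. Rinaldo. Statistical analysis of nearest neighbor methods for anomaly detection. arXiv:1907.03813.

[13] L. Hörmander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Mathematica*, 113, 1965.

[14] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6, 2005.

[15] F. Koehler, A. Heckett, and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. arXiv:2210.00726.

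[16] E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geometric and Functional Analysis*, 19, 2009.

[17] C. Pabbaraju, D. Rohatgi, A. Sevekari, H. Lee, A. Moitra, and A. Risteski. Provable benefits of score matching. arXiv:2306.01993.

[18] B. Reznick. Sums of even powers of real linear forms. *Memoirs of the AMS*, 96, 1992.

[19] G. Steinbuss and K. Böhm. Benchmarking unsupervised outlier detection with realistic synthetic data. arXiv:2004.06947.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 8, 1973.

[22] J. Yang, N. Zhong, Y. Yao, and J. Wang. Local peculiarity factor and its application in outlier detection. *KDD*, 2008.

[23] N. Zhong, Y. Yao, and M. Ohshima. Peculiarity oriented multi-database mining. *IEEE Transactions on Knowledge and Data Engineering*, 15, 2003.

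## APPENDIX

For a peak $p=e^{-V}$, we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p)$, and $H^r$ for the corresponding Sobolev spaces. Tensors carry the Euclidean norm $|\cdot|$.

We use two standard facts [2]. A peak satisfies the Poincaré inequality $\operatorname{Var}f\le\|\nabla f\|^2$. Also, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. If $x_0$ is the mode, integration by parts gives
$$\mathbb E|X-x_0|^2\le\mathbb E\,(X-x_0)\cdot\nabla V=m,\qquad \|\nabla V\|^2=\mathbb E\Delta V\le\kappa m .$$

### A. Polynomial Approximation

Lemma 1 is a form of the curvature estimate of Balasubramanian and Kasiviswanathan [3, Lemma 4.1]. We prove the version we need by Hörmander's method [13]. The Gaussian rate in the case $r=0$ of Lemma 2 is due to Bizeul and Klartag [7]. We also need $r=1,2$.

The index created by $\nabla$ is placed first. Let $A=\nabla^2V$ act on the first index, let $s$ exchange the first two indices, and put $\nabla^*F=\sum_a(\partial_aV-\partial_a)F_{a\cdots}$. Integration by parts gives
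$$\langle\nabla^*F,\nabla^*F'\rangle=\langle\nabla F,s\nabla F'\rangle+\langle AF,F'\rangle \tag{2}$$
for test fields, and hence by density for fields in $H^1$.

Let $\mathcal C_r$ be the closed space of symmetric $L^2$ fields of order $r$ whose distributional gradient is symmetric, so that $\mathcal C_0=L^2$. By the Poincaré lemma and the Poincaré inequality, $\mathcal C_r=\{\nabla^rh:h\in H^r\}$.

**Lemma 1.** *If $g\in\mathcal C_r$ has mean zero, there is $u\in\mathcal C_{r+1}\cap H^1$ such that $\|\nabla u\|^2+\|u\|^2\le\|g\|^2$ and*
$$\langle u,\nabla^{r+1}h\rangle=\langle g,\nabla^rh\rangle\quad\text{for all }h\in H^{r+1}.$$

*Proof.* For $u\in\mathcal C_{r+1}\cap H^1$, let $Tu$ be the projection of $\nabla^*u$ onto $\mathcal C_r$. It has mean zero. We first prove
$$\|Tu\|^2\ge\|\nabla u\|^2+\|u\|^2. \tag{3}$$
By (2), $\|\nabla^*u\|^2=\|\nabla u\|^2+\langle Au,u\rangle$, which settles $r=0$. In Steps 1–3, let $r\ge1$.

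*Step 1.* Let $\Pi$ symmetrize the last $r+1$ indices. Let $\mathcal N$ be the space of tensors $w-\Pi w$, where $w$ has order $r+2$ and is symmetric in its first two and in its last $r$ indices. We claim that $\nu\cdot s\nu$ is positive definite on $\mathcal N$.

We may assume that the full symmetrization of $w$ vanishes. So does that of $y=\Pi w$, whence $y\cdot sy=-|y|^2/(r+1)$. Then
$$|y|^2=w\cdot\tfrac12(y+sy)\le|w||y|\sqrt{r/(2r+2)}.$$
For $\nu=w-y$ it follows that
$$\nu\cdot s\nu=|w|^2-\Big(2+\frac1{r+1}\Big)|y|^2\ge\frac{r+2}{2(r+1)^2}|w|^2 .$$

*Step 2.* Let $\mathcal H$ consist of the tensors of order $r+1$ that are symmetric in the last $r$ indices and orthogonal to all symmetric tensors. For an $\mathcal H$-valued field $F$, let $SF$ be the component of $\nabla F$ orthogonal to $\mathcal N$. Step 1 and (2) give, for test fields and some finite $\lambda$,
$$\langle AF,F\rangle\le\|\nabla^*F\|^2+\lambda\|SF\|^2. \tag{4}$$
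Both operators have constant leading coefficients. Cutting off and mollifying therefore extends (4) to all $F$ with $F,\nabla^*F,SF\in L^2$. Note also that $S$ annihilates the $\mathcal H$-component of $\nabla z$ for every symmetric distribution $z$ of tensor order $r$.

*Step 3.* Among symmetric fields, $\mathcal C_r^\perp$ is the closure of the fields $\nabla^*F$, with $F$ an $\mathcal H$-valued test field. For such $F$, (2) and the symmetry of $u$ and $\nabla u$ give
$$\langle\nabla^*u,\nabla^*F\rangle=\langle(A-\mathrm{Id})u,F\rangle .$$
Thus $(A-\mathrm{Id})u$ and $\nabla\nabla^*u$ have the same $\mathcal H$-component, and it lies in $\ker S$.

Let $F_1$ be the $L^2$ projection of $F$ onto $\ker S$. Then $F-F_1$ is orthogonal to $\nabla z$ for all symmetric test fields $z$, so $\nabla^*F_1=\nabla^*F$. By Cauchy–Schwarz and (4),
$$|\langle\nabla^*u,\nabla^*F\rangle|=|\langle(A-\mathrm{Id})u,F_1\rangle|\le\langle(A-\mathrm{Id})u,u\rangle^{1/2}\,\|\nabla^*F\|.$$
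Hence $\|\nabla^*u-Tu\|^2\le\langle(A-\mathrm{Id})u,u\rangle$, which proves (3).

*Step 4.* For every $r\ge0$, (3) shows that $T$ has closed range. Suppose that $\nabla^rh$, with $h\in H^r$, is orthogonal to this range. Then $h$ solves the elliptic equation $(\nabla^*)^{r+1}\nabla^{r+1}h=0$, so it is smooth. Test the equation with $\chi_R^{2r+2}h$, where $\chi_R$ is a cutoff at radius $R$. This gives $\|\chi_R^{r+1}\nabla^{r+1}h\|=O(\|h\|_{H^r}/R)$ as $R\to\infty$, so $\nabla^rh$ is constant. Therefore every $g\in\mathcal C_r$ of mean zero equals some $Tu$, and this $u$ has the required properties. ∎

**Lemma 2.** *For $0\le r\le k$ and $f\in H^{r+1}$,*
$$\min_{P\in\mathcal P_k}\|\nabla^r(f-P)\|^2\le\frac{\|\nabla^{r+1}f\|^2}{k-r+1}.$$

*Proof.* We use downward induction on $r$. For the optimal $P$, the field $g=\nabla^r(f-P)$ is orthogonal to $\nabla^r\mathcal P_k$, and in particular has mean zero. The field $u$ of Lemma 1 is then orthogonal to $\nabla^{r+1}\mathcal P_k$. So $\|\nabla u\|^2\ge(k-r)\|u\|^2$, trivially if $r=k$ and by induction otherwise. Hence $(k-r+1)\|u\|^2\le\|g\|^2$. Now apply Cauchy–Schwarz to $\|g\|^2=\langle u,\nabla^{r+1}f\rangle$. ∎

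### B. The Proof of Theorem 3

In Sections B and C we have $K\ge30$, so $3\le k\le\sqrt m$.

**Lemma 3.** *Let $P^*\in\mathcal P_k$ minimize $\|\nabla(V-P)\|$. With probability at least $1-m^{-5}$, the fit (1) to $N$ independent records from the peak satisfies*
$$\operatorname{Var}(\hat P-V)^{1/2}\le\frac{2\kappa\sqrt m}{k},\qquad \big|\hat I-\|\nabla P^*\|^2\big|\le\frac1m .$$

*Proof.* We first bound the bias by the Aubin–Nitsche duality argument. Let $g$ be $V-P^*$ minus its mean. Lemma 2 gives $\|\nabla g\|^2\le\kappa^2m/k$. Take $u=\nabla\psi$ from Lemma 1 with $r=0$. Since $\nabla g\perp\nabla\mathcal P_k$,
$$\|g\|^2=\langle\nabla\psi,\nabla g\rangle\le\min_P\|\nabla(\psi-P)\|\,\|\nabla g\|\le\frac{\|g\|\,\|\nabla g\|}{\sqrt k}.$$
Thus $\|g\|\le\kappa\sqrt m/k$.

Next let $Q\in\mathcal P_k$ and $a_j=\|\nabla^jQ\|$, with $a_1=1$. By (2),
$$a_j^2=\langle\nabla^{j-1}Q,\nabla^*\nabla^jQ\rangle\le a_{j-1}(a_{j+1}^2+\kappa a_j^2)^{1/2}.$$
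Downward induction from $a_{k+1}=0$ gives $a_j^2\le\kappa(k-j+1)a_{j-1}^2$. In particular, $\mathbb E(\Delta Q)^2\le m\kappa k$.

For a polynomial field $F$, the Poincaré inequality applied to $|F|^2$ gives $\|F\|_{L^4}^2\le\|F\|^2+4\|\nabla F\|_{L^4}^2$. By iteration,
$$\|\nabla Q\|_{L^4}^2\le\sum_{j<k}(4\kappa k)^j\le m^k .$$

Choose an orthonormal basis $(\nabla Q_i)$ of $\nabla\mathcal P_k$. It has at most $(m+1)^k\le2m^k$ elements. Let $\hat B$ and $\hat b$ be the sample means of the matrix $(\nabla Q_i\cdot\nabla Q_j)$ and the vector $(\Delta Q_i)$. Their expectations are $\mathrm{Id}$ and $b=(\langle\nabla Q_i,\nabla V\rangle)$. The vector $b$ lists the coefficients of $\nabla P^*$, and $|b|^2\le\kappa m$.

Both sample means have mean square error at most $4m^{4k}/N=4m^{-12}$. So both errors are at most $m^{-3}$ with probability at least $1-8m^{-6}$. On this event $\nabla\hat P$ has coefficients $\hat B^{-1}\hat b$, and $|\hat B^{-1}\hat b-b|\le m^{-2}$. The Poincaré inequality and the identity $\hat I=\hat b\cdot\hat B^{-1}\hat b$ finish the proof. ∎

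Now let $Y_t$ be a Brownian motion whose initial PDF is the peak $p$, and let $p_t=e^{-V_t}$ be the PDF of $Y_t$. We have
$$\nabla^2V_t=t^{-1}\mathrm{Id}-t^{-2}\operatorname{Cov}(Y_0\mid Y_t).$$
The Cramér–Rao and Brascamp–Lieb inequalities place the eigenvalues of this covariance in $[(\kappa+1/t)^{-1},(1+1/t)^{-1}]$. It follows that the PDF of $Y_t/\sqrt{1+t}$ is a peak. Put
$$I(t)=\mathbb E|\nabla V_t(Y_t)|^2,\qquad \delta(t)=\min_{P\in\mathcal P_k}\mathbb E|\nabla(V_t-P)(Y_t)|^2 .$$
For $t'<t$ we have $\mathbb E[\nabla V_{t'}(Y_{t'})\mid Y_t]=\nabla V_t(Y_t)$. Hence $I$ is nonincreasing, and for every field $b$,
$$\mathbb E|\nabla V_{t'}(Y_{t'})-b(Y_t)|^2=I(t')-I(t)+\mathbb E|(\nabla V_t-b)(Y_t)|^2. \tag{5}$$

**Lemma 4.** $\ \frac1m\sum_{j\ge1}\delta(t_j)\le Cm/k^2$.

*Proof.* We begin with a standard heat-flow computation. Let $\mathcal D=\partial_t-\frac12\Delta+\nabla V_t\cdot\nabla$, so that $\frac d{dt}\mathbb Ef_t(Y_t)=\mathbb E\,\mathcal Df_t(Y_t)$. For $t>0$, the derivatives of $V_t$ of order at least two are bounded, locally uniformly in $t$, since they are expressed by cumulants of $Y_0$ given $Y_t$. This justifies the differentiation below.

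Put $H=\nabla^2V_t$ and $B=(1+t)H-\mathrm{Id}$. From $\partial_tV_t=\frac12\Delta V_t-\frac12|\nabla V_t|^2$ we get $\mathcal DH=-H^2$ and $\mathcal DB=-HB$. Therefore
$$\frac d{dt}\mathbb E|B|^2=-2\,\mathbb E\operatorname{tr}(HB^2)-(1+t)^2\,\mathbb E|\nabla^3V_t|^2 .$$
Since $H\succeq0$ and $|B|^2\le\kappa^2m$, we obtain
$$\int_0^\infty(1+t)^2\,\mathbb E|\nabla^3V_t|^2\,dt\le\kappa^2m .$$
Applying Lemma 2 with $r=1$ and $r=2$ to the rescaled peak now gives
$$\int_0^\infty\delta(t)\,dt\le\frac{\kappa^2m}{k(k-1)}.$$

For $t\in[t_j,t_{j+1}]$ and $P\in\mathcal P_k$, the conditional expectation $\mathbb E[\nabla P(Y_t)\mid Y_{t_j}]$ is again the gradient of a member of $\mathcal P_k$. So (5) and Jensen's inequality give $\delta(t_j)\le\delta(t)+I(t_j)-I(t_{j+1})$. Integrate over $t$, sum over $j$, and use $I(0)\le\kappa m$. ∎

For a mixture $p=\sum_iw_ie^{-V_i}$, let $J$ denote the peak from which the record $X$ was drawn.

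**Lemma 5.** *Let a score $f$ be a function of $(X,J)$, let $b\in\mathbb R$, and put*
$$\eta=\mathbb E\min\{|f+\log p(X)-b|,\sqrt m\}.$$
*Sorting by decreasing $f$ misorders two independent records with probability at most $C(\eta+\log M)/\sqrt m+C/m$.*

*Proof.* First consider one peak, with mode $0$, and put $D=x\cdot\nabla V-m$. Integration by parts gives $\mathbb E[D\phi]=\mathbb E[x\cdot\nabla\phi]$. Taking $\phi=D$ shows that $\|D\|^2\le(1+\kappa)m$.

Let $V(X)$ have probability $\theta$ of lying in a given interval of length $\lambda$. Take $\phi=\psi(V)$, where $\psi'$ is the indicator of the interval and $|\psi|\le\lambda/2$. This gives $m\theta\le\|D\|(\lambda/2+\sqrt\theta)$, so
$$\theta\le C\lambda/\sqrt m+C/m. \tag{6}$$

For a mixture, (6) also holds for $U=V_J(X)-\log w_J$. The variable $U+\log p(X)=-\log\Pr(J\mid X)$ is nonnegative and has mean at most $\log M$. Put
$$e=|f+\log p(X)-b|+U+\log p(X),$$
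and use primes for the second record. A misordering implies $|U-U'|\le e+e'$, which has probability at most $2\Pr(|U-U'|\le2e)$. Condition on the first record and use the smaller of (6) and $1$. ∎

**The Proof of Theorem 3.** The algorithm computes pairwise distances and solves polynomially many linear systems of size at most $2m^k\le n$. This proves the claim on its cost.

Except with probability $ne^{-2m}$, every record lies within $3\sqrt m$ of the mode of its peak. The groups are then the true peaks, so we may analyze the algorithm that is given the true labels. Pairs containing a training record form a fraction at most $2/m$. The other records are independent of the fitted scores.

For one peak, Lemmas 3 and 5 now bound the loss by $C/k+C/m\le C/K$. This also proves the upper bound of Theorem 1.

For several peaks, call a peak *heavy* if its weight is at least $1/m$. The others contribute at most $M/\sqrt m$ to $\eta$. Except with probability $C/m$, the following hold for every heavy peak:

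- it has at least $2N$ training records;
- all its $m^3+1$ fits satisfy the bounds of Lemma 3;
- $\bar P$ is within $1$ of the mean of $\hat P$ under the peak.

The first and third statements follow from Chebyshev's inequality, since $n\ge m^3N$ and $\operatorname{Var}\hat P\le Cm$.

Fix a heavy peak, with entropy $h=\mathbb EV$. De Bruijn's identity gives $h=h(p_{m^2})-\frac12\int_0^{m^2}I(t)\,dt$. Since the covariance of a peak is at most $\mathrm{Id}$,
$$0\le h(p_{m^2})-\tfrac m2\log(2\pi e\,m^2)\le1 .$$
Since $I$ is nonincreasing, replacing the integral by $\frac1m\sum_{j\le m^3}I(t_j)$ changes it by at most $\kappa$. By Lemma 3, $\hat I_j$ is within $1/m$ of $(1+t_j)(I(t_j)-\delta(t_j))$. Lemma 4 therefore gives $|\hat h-h|\le Cm/k^2$.

On this peak, the score thus differs from $V$ by at most $Cm/k^2$ in mean. Also $\mathbb E|V_J(X)+\log p(X)|\le2\log M$. So $\eta\le Cm/k^2$ with $b=0$, and Lemma 5 applies. ∎

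### C. The Proof of the Upper Bound in Theorem 2

We approximate peaks by reverse diffusions, as in the analysis of diffusion models [5, 9]. We then select a mixture by bounded likelihood comparisons, in the spirit of [4].

**Lemma 6.** *There is a family $\mathcal Q$ of positive PDFs with $\log|\mathcal Q|\le m^{k+9}$ such that every peak $p$ with mode $|x_0|\le m$ has $\mathrm{KL}(p\,\|\,q)\le Cm/k^2$ for some $q\in\mathcal Q$.*

*Proof.* Given fields $b_1,\dots,b_{m^3}$, draw $y_{m^3}\sim\mathrm N(0,m^2\mathrm{Id})$ and successively
$$y_{j-1}\sim\mathrm N\big(y_j-b_j(y_j)/m,\ \mathrm{Id}/m\big).$$
Let $q$ be the PDF of $y_0$. We compare this chain with $(Y_{t_j})$.

By convexity, the divergence at $j=m^3$ is at most $\mathbb E|Y_0|^2/(2m^2)\le2$. Given $Y_{t_j}=y$, the PDF of $Y_{t_{j-1}}$ is proportional to $\exp(-V_{t_{j-1}}(x)-m|x-y|^2/2)$. By the Gaussian logarithmic Sobolev inequality, step $j$ contributes at most $\frac1{2m}\mathbb E|\nabla V_{t_{j-1}}(Y_{t_{j-1}})-b_j(Y_{t_j})|^2$. The chain rule and (5) give
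$$\mathrm{KL}(p\,\|\,q)\le2+\frac\kappa2+\frac1{2m}\sum_j\mathbb E|(\nabla V_{t_j}-b_j)(Y_{t_j})|^2. \tag{7}$$
For the polynomial fields attaining $\delta(t_j)$, this is at most $Cm/k^2$ by Lemma 4.

It remains to round these fields, which have squared norm at most $\kappa m$ in $L^2(p_{t_j})$. We have $p(x)\ge(2\pi)^{-m/2}e^{-\kappa|x-x_0|^2/2}$. Jensen's inequality then gives $p_t\ge e^{-m^4}$ on $[-1,1]^m$ for $t\le m^2$. Hence the coefficients of $b_j$ are at most $e^{m^4}$ in absolute value in the product Legendre basis, orthonormal for the uniform distribution on this cube.

Each basis element is bounded by $(C(1+|x|))^k$, so its $L^2(p_t)$ norm is at most $m^{Ck}\le e^m$. Rounding the coefficients to multiples of $e^{-3m}$ therefore changes $b_j$ by at most $e^{-m}$ in norm, and (7) remains at most $Cm/k^2$. There are at most $2m^{k+4}$ coefficients in all, which gives the bound on $|\mathcal Q|$. ∎

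**The rule.** The *candidates* are the PDFs $\frac1M\sum_{i=1}^Mq_i(\cdot-z_i)$, where $q_i\in\mathcal Q$ and each $z_i$ is one of the first $N$ records. Let $[\,\cdot\,]$ denote truncation to $[-\sqrt m,\sqrt m]$, and put
$$\Lambda(q,q')=\mathbb E_p\,[\log(q/q')].$$
Let $\hat\Lambda$ be the corresponding average over the next $N$ records. Choose a candidate $\hat q$ that minimizes $\max_q\hat\Lambda(q,\hat q)$, and sort by the score $-\log\hat q$.

**The analysis.** Except with probability $Me^{-N/(2m)}$, each heavy peak has one of the first $N$ records within distance $m$ of its mode. Let $q^\circ$ be a candidate built from these records and the approximations of Lemma 6.

For any two PDFs, $\mathbb E_p(\log(q/p))_+\le1$, and hence $\mathbb E_p(\log(p/q))_+\le\mathrm{KL}(p\,\|\,q)+1$. On a heavy peak $i$ we use
$$\frac p{q^\circ}\le M\cdot\frac{p}{w_ie^{-V_i}}\cdot\frac{e^{-V_i}}{q_i(\cdot-z_i)} .$$
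Averaging over the peaks gives
$$\eta_0:=\mathbb E_p\big[(\log(p/q^\circ))_+\big]\le2\log M+\frac{Cm}{k^2}+1+\frac M{\sqrt m}\le\frac{Cm}{k^2}.$$
Consequently $\Lambda(q,q^\circ)\le1+\eta_0$ for every candidate $q$.

The logarithm of the number of candidates is at most $2Mm^{k+9}$. For a fixed pair, Hoeffding's inequality gives $|\hat\Lambda-\Lambda|\le1$ except with probability $2e^{-N/(2m)}$. So this holds for all pairs except with probability $1/m$, and then $\Lambda(q^\circ,\hat q)\le\eta_0+3$.

For real $x,y$ we have $[\,|x|\,]\le[x-y]+2[y_+]+2(-x)_+$. Taking $x=\log(p/\hat q)$ and $y=\log(p/q^\circ)$ gives
$$\mathbb E_p\min\{|\log(p/\hat q)|,\sqrt m\}\le3\eta_0+5 .$$
The first $2N$ records affect a fraction at most $C/m$ of the pairs. Lemma 5 now yields $R_M\le C\sqrt m/K^2$. ∎

### D. The Proofs of the Lower Bounds

Put $a=\min\{1/10,(\kappa-1)/(\kappa+1)\}$. A dilation does not change the ordering problem, so in this section peaks may have Hessian eigenvalues in $[1-a,1+a]$.

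Let $\gamma$ be the standard normal PDF, and let $\gamma_\Omega$ be $\gamma$ conditioned on $\Omega=\{\sqrt m/2\le|x|\le2\sqrt m\}$. Set
$$d=2\lceil20K\rceil,\qquad v_*=c_0m/d^2,$$
where $c_0\le1/8$ is fixed in Lemma 8. Note that $v_*\ge c$.

Fix a smooth $\chi$ that vanishes on $[0,1/4]$ and equals $1$ on $[1/2,\infty)$. Let $G$ be a tensor of order $d$ with independent standard normal entries. For $0\le v\le v_*$, define
$$\Phi(x)=\chi\Big(\frac{|x|}{\sqrt m}\Big)\Big(\frac x{|x|}\Big)^{\otimes d},\qquad W=\sqrt v\,G\cdot\Phi,\qquad q_G=\frac{\gamma_\Omega\,e^{W-v/2}}{\Xi(G)},$$
where $\Xi(G)$ normalizes $q_G$. On $\Omega$ we have $\Phi(x)\cdot\Phi(y)=\rho(x,y)^d\ge0$, where $\rho$ is the cosine of the angle.

This is a spherical spin glass at high temperature. The next lemma combines the small fluctuation of its normalizing constant, as in [8], with the idea of planting [1]. We compare two laws of $(G,X_1,\dots,X_{n'})$, for any $n'\le n$.

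- Under $\mathbb P$, the tensor $G$ is standard normal and, given $G$, the $X_l$ are independent with PDF $q_G$.
- Under $\mathbb Q$, the $X_l$ are independent with PDF $\gamma_\Omega$, and $G=G^0+\sqrt v\sum_l\Phi(X_l)$ with $G^0$ standard normal and independent of them.

**Lemma 7.** *For standard normal $G$, the variable $\Xi$ has mean $1$ and a standard deviation $\sigma$ with $n\sigma\le m^{-2}$. Moreover $\mathrm{TV}(\mathbb P,\mathbb Q)\le2m^{-2}$.*

*Proof.* The mean is $1$ because $W(x)\sim\mathrm N(0,v)$ on $\Omega$. For independent uniform directions, $\mathbb E\rho^{2j}\le(2j-1)!!/m^j$. Since $v\le m/8$ and $2d/m\le m^{-2/5}$,
$$\sigma^2=\mathbb Ee^{v\rho^d}-1\le v(\mathbb E\rho^{2d})^{1/2}(\mathbb Ee^{2v\rho^2})^{1/2}\le2v(2d/m)^{d/2}\le m^{1-8K}.$$
This gives $n\sigma\le m^{-2}$.

Comparing densities,
$$\frac{d\mathbb P}{d\mathbb Q}=\Xi^{-n'}\exp\Big(v\sum_{l<l'}\rho(X_l,X_{l'})^d\Big)\ge\Xi^{-n'}.$$
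Hence $\mathrm{TV}\le\mathbb E_{\mathbb Q}(1-\Xi^{-n'})_+\le n\,\mathbb E_{\mathbb Q}(\Xi-1)_+$. Under $\mathbb Q$ we have $\Xi(G)\ge\Xi(G^0)$ and $\mathbb E_{\mathbb Q}\Xi(G)=(1+\sigma^2)^{n'}$. Thus
$$\mathrm{TV}\le n\big(\sigma+(1+\sigma^2)^n-1\big)\le2m^{-2}.\qquad∎$$

The PDF $q_G$ is not a peak, so we repair it on a set of exponentially small probability. We use the following theorem of Wells [21] and Le Gruyer [16]. *Suppose that affine functions $T_x$, $x\in\Gamma\subset\mathbb R^m$, satisfy*
$$|T_x(y)-T_{x'}(y)|\le\tfrac a2\big(|y-x|^2+|y-x'|^2\big)$$
*for all $x,x'\in\Gamma$ and $y\in\mathbb R^m$. Then some function with $a$-Lipschitz gradient has $T_x$ as its first-order Taylor polynomial at every $x\in\Gamma$.*

**Lemma 8.** *Let $c_0$ be small enough. Except with probability $1/m$ over $G$, we have $|\Xi-1|\le1/(10m)$, and there are a peak $p_G$ and a set $\Gamma'\subset\Omega$ with the following properties.*

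1. *Both $p_G$ and $q_G$ give $\Gamma'$ probability $1-O(e^{-m/12})$.*
2. *On $\Gamma'$ we have $p_G/q_G=1+O(e^{-m/12})$ and $p_G\ge e^{-Cm}$.*
3. *Everywhere $p_G(x)\le e^{-|x|^2/4}$, and the mode of $p_G$ has norm at most $1$.*

*Proof.* The bound on $\Xi$ follows from Lemma 7 and Chebyshev's inequality.

Put $\ell=\sqrt{m/d}$. We claim that $|\partial_\omega^j\Phi|\le C\ell^{-j}$ for unit vectors $\omega$ and $j\le3$. For $|x|\ge\sqrt m/4$, let $\varrho(t,t')=\rho(x+t\omega,x+t'\omega)$. The squared norm of $\partial_\omega^j(x/|x|)^{\otimes d}$ is $\partial_t^j\partial_{t'}^j\varrho^d$ at the origin. There $\varrho=1$, its first derivatives vanish, and its derivatives of order $i\le6$ are $O(m^{-i/2})$. Each nonzero term in the chain rule thus has at most $j$ differentiated factors, and is $O(d^jm^{-j})$. The cutoff has $j$th derivatives $O(m^{-j/2})$, so the claim follows. By polarization it holds for mixed derivatives too.

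Fix $x$. For $t>0$ and unit $\omega$, put
$$\Psi(t,\omega)=\frac{\Phi(x+\ell t\omega)-\Phi(x)-\ell t\,\partial_\omega\Phi(x)}{t^2}=\ell^2\int_0^1(1-u)\,\partial_\omega^2\Phi(x+u\ell t\omega)\,du .$$
Then $|\Psi|\le C/(1+t)$, and $\Psi$ is $C(1+t_0)$-Lipschitz on $\{t\le t_0\}$. Its range is therefore covered by $(C/\epsilon)^{3m}$ balls of radius $\epsilon\le1$. Dudley's inequality and Gaussian concentration [20] give $\sup|G\cdot\Psi|\le C_1\sqrt m$ except with probability $e^{-4m}$.

Let $T_x$ be the first-order Taylor polynomial of $W$ at $x$, and choose $c_0\le(a/(2C_1))^2$. On the event just described,
$$|W(y)-T_x(y)|\le C_1\sqrt{vm}\,\ell^{-2}|y-x|^2\le\tfrac a2|y-x|^2\quad\text{for all }y. \tag{8}$$
Let $\Gamma$ be the set of $x$ for which $|W(y)-T_x(y)|\le\frac a2|y-x|^2$ for all $y$. By (8), Fubini's theorem and Markov's inequality, $0\in\Gamma$ and $\gamma(\Gamma^c)\le e^{-2m}$ except with probability $2e^{-2m}$.

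The extension theorem gives a function that equals $W$ on $\Gamma$ and has $a$-Lipschitz gradient. Since $T_0=0$, its gradient vanishes at $0$, and both it and $W$ are bounded in absolute value by $a|x|^2/2$. Mollify it with a narrow symmetric kernel, changing it by at most $e^{-m}$, and call the result $\widetilde W$. Then $p_G\propto\gamma e^{\widetilde W}$ is a peak.

Put $\Gamma'=\Gamma\cap\Omega$. The chi-square tail bounds give $\gamma(\mathbb R^m\setminus\Gamma')\le e^{-0.3m}$. By Cauchy–Schwarz,
$$\int_{\mathbb R^m\setminus\Gamma'}e^{a|x|^2/2}\,\gamma\le e^{-0.15m}(1-2a)^{-m/4}\le e^{-m/12}.$$
On the other hand, $\int_\Omega\gamma e^W=\gamma(\Omega)e^{v/2}\,\Xi$ lies in $[1/2,e^m]$. Properties 1–3 follow from these two estimates and the bounds on $\widetilde W$. ∎

**The reduction.** Fix centers $o_1,\dots,o_M$ at mutual distance at least $m$. If $M=1$, let $v_1=v_*$. Otherwise let $v_1,\dots,v_M$ be independent and uniform on $[0,v_*]$. Draw independent tensors $G_i$ and independent uniform labels $J_l$. When $J_l=i$, draw $X_l$ from $q_{G_i}$ with parameter $v_i$, and put
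$$Z_l=o_i+X_l,\qquad U_l=\tfrac12|X_l|^2-W_i(X_l)+\tfrac12v_i .$$
A rule makes a *clear error* on a pair if it lists $Z_l$ before $Z_{l'}$ although $U_{l'}>U_l+1/m$.

Fix parameters for which Lemma 8 holds for every $i$. Then $p=\frac1M\sum_ip_{G_i}(\cdot-o_i)$ is a separated mixture. Since $ne^{-m/12}\le1/m$, the law of the records is within $C/m$ in total variation of a sample from $p$.

When $X_l$ lies in the set $\Gamma'$ of its peak, $-\log p(Z_l)$ differs from $U_l$ plus a common constant by less than $1/(2m)$. Indeed $|\log\Xi|\le1/(9m)$, and by properties 2 and 3 the other peaks contribute an exponentially small fraction of $p(Z_l)$. A clear error on two such records is therefore a true error.

Consequently, the worst-case loss of any rule is at least its average probability of a clear error, minus $C/m$. By Lemma 7, applied to each peak given the labels and the $v_i$, we may compute this probability under $\mathbb Q$.

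Under $\mathbb Q$, the labels and records are independent of all $v_i$ and $G_i^0$. For $J_l=i$,
$$U_l=\tfrac12|X_l|^2-\tfrac12v_i-\xi_l-\zeta_l,$$
where
$$\xi_l=\sqrt{v_i}\,G_i^0\cdot\Phi(X_l),\qquad \zeta_l=v_i\sum_{l'\ne l,\ J_{l'}=i}\rho(X_l,X_{l'})^d .$$
Here $\zeta_l\ge0$, and $\mathbb E\zeta_l\le m^{-4}$ because $v\,\mathbb E\rho^d\le\sigma^2$. Consider any pair, say records 1 and 2. Except with probability $C/m$, the difference $U_1-U_2$ is within $1/m$ of $D-\Theta$, where
$$D=\tfrac12(|X_1|^2-|X_2|^2),\qquad\Theta=\tfrac12(v_{J_1}-v_{J_2})+\xi_1-\xi_2 .$$
Given the records, $\Theta$ is symmetric. Whichever order the rule chooses, it follows that its worst-case loss is at least
$$\mathbb Q\big(\Theta>|D|+2/m\big)-C/m. \tag{9}$$

Finally, $|X_1|^2/2$ lies in a fixed interval of length $C\sqrt m$ with probability at least $1/2$. Divide this interval into pieces of length at most $t$. Cauchy–Schwarz then gives
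$$\mathbb Q(|D|\le t)\ge c\min\{1,t/\sqrt m\}. \tag{10}$$

**The Proof of the Lower Bound in Theorem 1.** Given the records, $\Theta$ is centered normal with variance $2v_*(1-\rho(X_1,X_2)^d)$. This is at least $v_*$ except with probability $2/m$. By (9) and (10) with $t=\sqrt{v_*}/2$,
$$R_1\ge c\sqrt{v_*/m}-C/m\ge c/K.\qquad∎$$

**The Proof of the Lower Bound in Theorem 2.** The two labels differ with probability $1-1/M$. In that case $\Theta$ is independent of the records, and $\xi_1-\xi_2$ is centered normal given the $v_i$. Since $v_{J_1}-v_{J_2}>v_*/2$ has probability $1/8$, the event $\Theta>v_*/4$ has probability at least $1/16$. By (9) and (10) with $t=v_*/8$,
$$R_M\ge c\min\{1,v_*/\sqrt m\}-C/m\ge c\min\{1,\sqrt m/K^2\}.$$

If $K=o(m^{1/4})$, then $v_*/\sqrt m\to\infty$. For different labels, $|\Theta|/\sqrt m\to\infty$ in probability, while $D/\sqrt m$ is bounded in probability. So (9) is at least $\frac12(1-1/M)-o(1)$, and $\tau\le1-2L$ gives the bound on Kendall's tau. ∎

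### E. The Proofs of the Propositions

**The Proof of Proposition 1.** Take $M=1$ and $v=v_*$, which tends to infinity. We have
$$\mathbb E\int(\gamma_\Omega\,q_G\,\Xi)^{1/2}=e^{-v/8}\to0,$$
so $\mathrm{TV}(q_G,\gamma)\to1$ in probability. Under $\mathbb P$, any estimator $\hat p$ therefore satisfies
$$\mathbb E\,\mathrm{TV}(\hat p,q_G)+\mathbb E\,\mathrm{TV}(\hat p,\gamma)\ge1-o(1).$$
By Lemma 8, the first term is at most the worst-case error plus $o(1)$. The same holds for the second term, because by Lemma 7 the law of the records is within $o(1)$ of a sample from $\gamma$. ∎

**The Proof of Proposition 2.** The algebraic step is classical; see [18]. The translates of $|x|^{2k}$ span a space $\mathcal S$ of dimension at most $(m+1)^{2k}$ that is closed under differentiation. For a homogeneous polynomial $Q$ of degree $j\le k$, put
$$Q^\sharp=Q(\partial)\Delta^{k-j}|x|^{2k}\in\mathcal S,$$
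which is homogeneous of degree $j$. For standard normal $g$, the function $|x|^{2k}$ is a positive multiple of $\mathbb E(g\cdot x)^{2k}$. Hence $Q(\partial)Q^\sharp$ is a positive multiple of $\mathbb E[Q(g)^2|g|^{2k-2j}]$. The map $Q\mapsto Q^\sharp$ is thus injective, hence onto, and $\mathcal P_k\subset\mathcal S$.

The points $z$ for which $|x-z|^{2k}$ lies in a given proper subspace of $\mathcal S$ are zeros of a nonzero polynomial, so they form a null set. Almost surely, therefore, each new point enlarges the span until it equals $\mathcal S$. ∎
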